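# The Diffusion Limit of $k$-Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-mixup pairs two random batches of $k$ points by optimal transport and trains on interpolations of the pairs. Its effect is governed by the law of the partner of a given point, which defines a reversible Markov kernel $P_k$. We determine the large-batch limit of this kernel for data with a smooth positive density $\rho$ on a compact connected smooth manifold without boundary, of dimension $d\ge3$. The operators $k^{2/d}(P_k-I)$ converge in norm resolvent sense to a multiple of $\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla)$, and the multiple depends only on $d$. Eigenvalues and eigenspaces therefore converge, and repeated matching from a random data point converges to a diffusion. The eigenvalue limit also holds for a training set of size $N\gg k^{4+4/d}$. For smooth models and smooth label probabilities, we deduce that the population $k$-mixup loss equals, up to $o(k^{-2/d})$, the ordinary loss after one step of this diffusion has been applied to both features and labels.

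## 1 Introduction

Mixup trains a model on convex combinations of randomly paired examples. $k$-mixup (Greenewald et al., 2021) instead pairs two batches of size $k$ by an optimal matching, so that the combinations follow the geometry of the data. Its authors show that most interpolated points stay near the data manifold. They also express the induced regularization through the distribution $\mathcal D_i$ of the partner of a training point $x_i$. This distribution is an average over all pairs of batches, and their analysis leaves it implicit. It does not say which geometry $k$-mixup actually uses.

We identify this geometry: for large $k$, the matching distributions are the transition probabilities of an explicit diffusion on the data manifold. Knowing the matching cost, or even the law of a typical match, is not enough to prove this. A layer of thickness $k^{-1/d}$ that matches seldom cross would be invisible in both, yet it would change the spectrum. For neighborhood graphs, the formula for the weights excludes such layers. Here the weights come from a global optimization, and the layers must be excluded at every location.

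For a smooth positive density on a closed connected manifold of dimension $d\ge 3$, we prove the following.

- Local results:
  - At scale $(k\rho(x))^{-1/d}$, the matching distribution converges to a universal rotation-invariant profile, in total variation averaged over $x$ (Section 3.1).
  - The matching energy of every function controls its energy on a neighborhood graph at that scale (Section 3.2).
- Global results:
  - Our main theorem gives convergence of energies, resolvents, spectra and stationary sample paths to those of a weighted Laplacian (Section 3.3).
  - For smooth models and label probabilities, we compute the leading correction that $k$-mixup adds to the population loss (Section 4).

**Related works.** Expected minibatch plans were studied by Fatras et al. (2020) and Boïté et al. (2026). Jeon (2026) finds their sharp error for finitely supported targets. These works compare the batch plan with the population plan. In our setting the population plan is the identity, and the object of interest is the operator that describes the deviation from it.

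Spectral limits are known for explicit kernels (Burago et al., 2014; García Trillos & Slepčev, 2018), and we use the variational and smoothing arguments of these papers. Our limit is, up to a constant, the one Calder & García Trillos (2022) obtain for nearest-neighbor graphs. Laplacian limits have also been derived for bistochastic and regularized transport kernels (Marshall & Coifman, 2019; Zhang et al., 2023). We know of no earlier such limit for unregularized random matchings.

In random matching, Huesmann & Sturm (2013) and Huesmann (2016) prove uniqueness of cost-minimizing stationary semidiscrete couplings. Huesmann et al. (2024) and Huesmann & Wachtel (2026) identify limiting semidiscrete costs and obtain convergence of stationarized couplings on cubes. Xu (2026) obtains the limiting bipartite cost for compactly supported densities in $d\ge5$, through an exact identity on which we also rely. Our displacement estimate adapts the large-scale regularity method of Goldman et al. (2021) and the heat smoothing of Ambrosio et al. (2019).

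## 2 The Matching Kernel

**Setting.** Throughout, $\mathcal S\subset\mathbb R^M$ is a compact connected smooth submanifold without boundary, of dimension $d\ge3$. The data law is $\mu=\rho\,\mathrm{vol}$, with $\rho$ smooth and positive. We write
$$\varepsilon=k^{-1/d},\qquad \varepsilon_x=(k\rho(x))^{-1/d},\qquad B(x,r)=\{y\in\mathcal S:|y-x|<r\},$$
and $\mathrm{pr}_x$ for the orthogonal projection onto $T_x\mathcal S$. Constants $c,C$ may depend on $\mathcal S$ and $\rho$, but not on $k$ or on a location.

**$k$-mixup as a Markov kernel.** Draw $X_1,\dots,X_k,Y_1,\dots,Y_k$ independently from $\mu$. Let $\sigma$ minimize $\sum_i|X_i-Y_{\sigma(i)}|^2$, with ties broken uniformly. The law of $(X_1,Y_{\sigma(1)})$ is a symmetric measure
$$\pi_k(dx,dy)=\mu(dx)P_k(x,dy).$$
The kernel $P_k(x,\cdot)$ is the population version of $\mathcal D_i$. Its density with respect to $\mu$ is
$$p_k(x,y)=k\,\mathbb P(\sigma(1)=1\mid X_1=x,\ Y_1=y)\le k. \tag{1}$$
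Thus $P_k$ is a self-adjoint Hilbert–Schmidt contraction of $L^2(\mu)$. Define
$$\mathcal L_k=k^{2/d}(P_k-I),\qquad \mathcal Q_k(f)=-\langle f,\mathcal L_kf\rangle=\frac{k^{2/d}}2\iint(f(x)-f(y))^2\,d\pi_k .$$

**Semidiscrete representation.** We use the following identity.

**Theorem 2.1** (Xu, 2026, Theorem 2). *Let $c_1,\dots,c_k\in L^1(\mu)$, and let $W$ be uniform on the probability simplex in $\mathbb R^k$. Let $\mathsf T(\mu,w)$ be the optimal cost of transporting $\mu$ to $\sum_jw_j\delta_j$, when sending $x$ to $j$ costs $c_j(x)$. Then*
$$\mathbb E\min_\sigma\sum_ic_{\sigma(i)}(X_i)=k\,\mathbb E\,\mathsf T(\mu,W).$$

Take $W$ independent of the $Y_j$ and set $\nu=\sum_jW_j\delta_{Y_j}$.

**Lemma 2.2.** *Fix a sufficiently small $r_0>0$. There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le C_pk^{-p}$ for every $p$, on which the quadratic optimal plan from $\mu$ to $\nu$ is unique and is given by a map $T$ with $|T(x)-x|\le r_0$. For almost every $x$,*
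$$P_k(x,\cdot)\ge\mathbb P\big(\mathcal G\cap\{T(x)\in\cdot\}\big). \tag{2}$$

Appendix A obtains this by differentiating Theorem 2.1 with respect to the cost.

## 3 Manifold Structure Recovery

### 3.1 Shape of the matching distribution

We first show that matches have length of order $\varepsilon$ at every location.

**Proposition 3.1.** *For every $p\ge1$, $\ \operatorname{ess\,sup}_x\int|y-x|^pP_k(x,dy)\le C_p\varepsilon^p$.*

To describe their shape, choose linear isometries $O_x:\mathbb R^d\to T_x\mathcal S$ that are smooth in $x$ on an open set of full measure, and put $\Phi_x(z)=\exp_x(\varepsilon_xO_xz)$.

**Theorem 3.2.** *There is a rotation-invariant probability measure $\gamma_d$ on $\mathbb R^d$, depending only on $d$, such that*
$$\int\big\|P_k(x,\cdot)-(\Phi_x)_\#\gamma_d\big\|_{TV}\,d\mu(x)\longrightarrow0.$$
*It has a density $q\le1$ and finite moments of all orders.*

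The proofs are in Appendices B and C. Let $\beta_d=\int|z|^2d\gamma_d>0$. The two results together give
$$k^{2/d}\int(y-x)(y-x)^\top P_k(x,dy)\longrightarrow\Sigma(x):=\frac{\beta_d}{d}\rho(x)^{-2/d}\,\mathrm{pr}_x\quad\text{in }L^1(\mu). \tag{3}$$
Taking traces identifies $\beta_d$: the expected squared length of a match is asymptotic to $\beta_dk^{-2/d}\int\rho^{1-2/d}\,d\mathrm{vol}$.

### 3.2 Absence of barriers

Theorem 3.2 permits an exceptional set of small measure, and such a set could separate $\mathcal S$. The next inequality has no exceptional set.

**Proposition 3.3.** *For every $R$ there is $C_R$ such that, for all large $k$ and all $f\in L^2(\mu)$,*
$$k^{1+2/d}\iint_{|x-y|\le R\varepsilon}(f(x)-f(y))^2\,d\mu(x)d\mu(y)\le C_R\,\mathcal Q_k(f). \tag{4}$$

The proof (Appendix D) is geometric. A set that matches do not cross must be a union of cells of $T$ for nearly every batch. The faces of these cells are normal to differences of batch points. Two independent batches share no such direction, so the set can have no boundary.

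### 3.3 Diffusion limit

Define
$$\mathcal Lf=\frac{\beta_d}{2d}\,\frac1\rho\operatorname{div}\big(\rho^{1-2/d}\nabla f\big),\qquad \mathcal Q(f)=\frac{\beta_d}{2d}\int|\nabla f|^2\rho^{1-2/d}\,d\mathrm{vol},$$
with $\mathcal Q=\infty$ outside $H^1(\mathcal S)$. Let $0=\omega_0<\omega_1\le\cdots$ be the eigenvalues of $-\mathcal L$. Let $1=\theta_{k,0}\ge\theta_{k,1}\ge\cdots$ be the largest eigenvalues of $P_k$, as given by the max–min principle.

**Theorem 3.4** (Main theorem). *In the setting of Section 2, the following hold as $k\to\infty$.*

1. *$\mathcal Q_k$ $\Gamma$-converges to $\mathcal Q$ in $L^2(\mu)$. Every sequence with $\sup_k(\|f_k\|_2+\mathcal Q_k(f_k))<\infty$ is relatively compact.*
2. *$(I-\mathcal L_k)^{-1}\to(I-\mathcal L)^{-1}$ in operator norm. In particular, for each $i$,*
$$\theta_{k,i}=1-\omega_ik^{-2/d}+o(k^{-2/d}).$$
*The spectral projections of $-\mathcal L_k$ converge in norm on every bounded interval whose endpoints avoid the $\omega_i$.*
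3. *Let $(Z_n)$ be the Markov chain with kernel $P_k$ and $Z_0\sim\mu$. Then $(Z_{\lfloor tk^{2/d}\rfloor})_{t\ge0}$ converges in law, in Skorokhod space, to the stationary diffusion with generator $\mathcal L$.*

See Appendix E for the proof. The ambient dimension $M$ appears in neither the scale nor the limit. The diffusivity is proportional to $\rho^{-2/d}$, so $k$-mixup smooths more strongly where data are sparse.

The eigenvalue limit extends to the original distributions $\mathcal D_i$. Let $x_1,\dots,x_N$ be independent with law $\mu$. Match a uniform $k$-subset containing $x_i$ with an independent uniform $k$-subset. Let $A_{ij}=\mathcal D_i(\{x_j\})$ be the probability, given the data, that $x_i$ receives $x_j$. The matrix $A$ is symmetric and stochastic.

**Theorem 3.5.** *Suppose $k\to\infty$ and $N/k^{4+4/d}\to\infty$. If $\hat\theta_0\ge\hat\theta_1\ge\cdots$ are the eigenvalues of $A$, then $k^{2/d}(1-\hat\theta_i)\to\omega_i$ in probability for each $i$.*

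Appendix F proves this by comparing traces. We do not expect the condition on $N$ to be sharp.

## 4 Regularization Expansions

Attach a bounded label vector to each point, with conditional mean $\eta(x)$. The matching uses features only. As in Greenewald et al. (2021), take a loss $\ell(s,l)=h(s)-l\cdot s$, a class that contains cross-entropy. For $(X,Y)\sim\pi_k$ and an independent $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, the population $k$-mixup loss is
$$\mathcal E^{mix}_k(f)=\mathbb E\,\ell\big(f(\lambda X+(1-\lambda)Y),\ \lambda\eta(X)+(1-\lambda)\eta(Y)\big).$$
Let $\iota:\mathcal S\to\mathbb R^M$ be the inclusion, and let $\mathcal L$ act coordinatewise.

**Theorem 4.1.** *Assume $h\in C^3$ and $\eta\in C^2(\mathcal S)$, and put $\tau=\frac{\alpha}{2(2\alpha+1)}k^{-2/d}$. Uniformly over $\alpha>0$ and over $f$ in bounded subsets of $C^3(\mathbb R^M)$,*
$$\mathcal E^{mix}_k(f)=\int\ell\big(f(x+\tau\mathcal L\iota(x)),\ \eta(x)+\tau\mathcal L\eta(x)\big)\,d\mu(x)+o(k^{-2/d}).$$

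The computation is in Appendix G. The labels are smoothed by the diffusion, and the features move along
$$\mathcal L\iota=\frac{\beta_d}{2d}\rho^{-2/d}\Big(\Delta_{\mathcal S}\iota+\big(1-\tfrac2d\big)\nabla\log\rho\Big),$$
which combines mean curvature with a drift toward higher density. This is an explicit local form of the mean reversion described by Carratino et al. (2020).

At this order, $k$ and $\alpha$ act only through $\tau$. The leading correction contains no Hessian of $f$ and no term quadratic in $\nabla f$, although both appear as separate terms in Theorem 4.1 of Greenewald et al. (2021).

## 5 Conclusions and Future Work

For smooth data on a closed connected manifold of dimension at least three, the matchings used by $k$-mixup recover a weighted Laplacian and its spectrum. The same operator gives the leading effect of $k$-mixup on the loss.

The limits are proved without rates, so they make no quantitative prediction at a given small $k$. Boundaries, several clusters and $d\le2$ are not covered. It would also be useful to know how slowly $N/k$ may grow in Theorem 3.5.

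## References

- L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 2019.
- S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.
- J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
- L. Carratino, M. Cissé, R. Jenatton, J.-P. Vert. On mixup regularization. arXiv:2006.06049, 2020.
- K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.
- N. García Trillos, D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.*, 2018.
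- M. Goldman, M. Huesmann, F. Otto. Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.*, 2021.
- K. Greenewald, A. Gu, M. Yurochkin, J. Solomon, E. Chien. $k$-Mixup regularization for deep learning via optimal transport. arXiv:2106.02933, 2021.
- M. Huesmann. Optimal transport between random measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.
- M. Huesmann, M. Goldman, D. Trevisan. Asymptotics for random quadratic transportation costs. Preprint, 2024.
- M. Huesmann, K.-T. Sturm. Optimal transport from Lebesgue to Poisson. *Ann. Probab.*, 2013.
- M. Huesmann, A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066, 2026.
- J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
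- N. Marshall, R. Coifman. Manifold learning with bi-stochastic kernels. *IMA J. Appl. Math.*, 2019.
- Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.
- S. Zhang, G. Mordant, T. Matsumoto, G. Schiebinger. Manifold learning with sparse regularised optimal transport. Preprint, 2023.

## A Proof of Lemma 2.2

Write $W_j=E_j/\Gamma$, where the $E_j$ are independent unit exponentials and $\Gamma=\sum_jE_j$. Since $\Gamma$ is independent of $W$, we have $W_j=\mathbb E[E_j/k\mid W]$. The inequalities of Jensen and Rosenthal then give, for $p\ge2$ and bounded $g$,
$$\Big\|\int g\,d(\nu-\mu)\Big\|_{L^p(\mathbb P)}\le C_p\big(k^{-1/2}\|g\|_{L^2(\mu)}+k^{-1}\|g\|_\infty\big). \tag{5}$$

For targets in some weak neighborhood of $\mu$, every optimal plan is supported in $\{|x-y|\le r_0\}$. Otherwise, passing to a limit would give a pair $(x,y)$ with $x\ne y$ whose union with the diagonal of $\mathcal S$ is cyclically monotone. Then $|x-y|^2\le\sum_i|z_i-z_{i-1}|^2$ for every chain from $x$ to $y$ in $\mathcal S$, which fails for a fine subdivision of a smooth path.

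Let $\mathcal G$ be the event that $\nu$ lies in this neighborhood. Applying (5) to finitely many test functions bounds $\mathbb P(\mathcal G^c)$.

By duality there is a function $u(x)=\min_j(|x-Y_j|^2-v_j)$ such that all optimal plans use only pairs attaining the minimum. At a point of differentiability of $u|_{\mathcal S}$, a minimizer $y$ satisfies $\nabla u(x)=-2\,\mathrm{pr}_x(y-x)$. For small $r_0$, this determines $y$ among the points of $\mathcal S$ within distance $r_0$ of $x$. On $\mathcal G$ it defines $T$ almost everywhere and proves uniqueness.

Let $\psi\ge0$ be continuous. Apply Theorem 2.1 to $c_j(x)=|x-Y_j|^2+t\psi(x,Y_j)$, average over the $Y_j$, and subtract the identity at $t=0$. The left side increases by at most $tk\int\psi\,d\pi_k$. The right side increases by at least $tk\,\mathbb E\int\psi\,d\pi^t$, where $\pi^t$ is an optimal plan from $\mu$ to $\nu$ for the perturbed cost. On $\mathcal G$, $\pi^t\to(\mathrm{id},T)_\#\mu$ as $t\downarrow0$. Fatou's lemma gives $\pi_k\ge\mathbb E[1_{\mathcal G}(\mathrm{id},T)_\#\mu]$, and disintegration gives (2). ∎

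## B Proof of Proposition 3.1

Assume $k$ is large. Fix $x_0\in\mathcal S$, and write $B_r=B(x_0,r)$ and $D(x)=|T(x)-x|$. Choose $r_1$ so small that all balls of radius at most $4r_1$ are, after rescaling, diffeomorphic to the unit ball with uniform bounds.

**Lemma B.1.** *There is a random $r_*\ge\varepsilon$, with $\|r_*\|_{L^p(\mathbb P)}\le C_p\varepsilon$ for all $p$, such that on $\mathcal G$, for $r\ge r_*$,*
$$D(x)\le\tfrac1{10}\max(|x-x_0|,r)\quad\text{wherever $T$ is defined}. \tag{6}$$
*Moreover, let $\varepsilon\le r\le r_1$, and let $V$ be a smooth vector field supported in $B_r$ with $|\nabla^jV|\le r^{-d-j}$ for $j\le2$. Then*
$$\mathbb E\Big[1_{\mathcal G\cap\{r_*\le r\}}\Big|\int V\cdot\nabla u\,d\mu\Big|\Big]\le C\varepsilon\,(\varepsilon/r)^{1/2}. \tag{7}$$

Proposition 3.1 follows from (6) on $B_\varepsilon$ and from (2), because $x_0$ is arbitrary and the mass missing in (2) is $\mathbb P(\mathcal G^c)$.

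*Proof.* **Step 1: the random input.** Let $\Delta_\mu=\rho^{-1}\operatorname{div}(\rho\nabla)$, and let $H_s$ be its heat semigroup, with kernel taken relative to $\mu$. Put $G_t=\int_t^\infty(H_s-1)\,ds$. We use the standard bounds on a closed manifold
$$|\nabla_x^i\nabla_y^jG_t(x,y)|\le C(\sqrt t+|x-y|)^{2-d-i-j},\qquad 0\le t\le1,\quad i+j\le3 .$$
Define
$$\varphi=-\int G_{\varepsilon^2}(\cdot,y)\,d\nu(y),\qquad m=\int_0^{\varepsilon^2}H_s\nu\,ds .$$
Suppose $\zeta$ is Lipschitz and $\Delta_\mu\zeta\le g$ in distributions, with $g$ bounded. Then $H_{\varepsilon^2}\zeta-\zeta\le\int_0^{\varepsilon^2}H_sg\,ds$ pointwise, so
$$\int\zeta\,d(\mu-\nu)\le\int\nabla\zeta\cdot\nabla\varphi\,d\mu+\int g\,dm, \tag{8}$$
with equality if $\Delta_\mu\zeta=g$. Set
$$e(r)^2=r^{-d}\int_{B_r}D^2d\mu,\qquad a(r)^2=r^{-d}\Big(\int_{B_r}|\nabla\varphi|^2d\mu+m(B_r)\Big).$$

Since $d\ge3$, the mean-zero function $\nabla_xG_{\varepsilon^2}(x,\cdot)$ has $L^2$ norm at most $C\varepsilon^{1-d/2}$ and supremum at most $C\varepsilon^{1-d}$. So (5) gives $\|\nabla\varphi(x)\|_{L^p(\mathbb P)}\le C_p\varepsilon$. Applying (5) to $\int_0^{\varepsilon^2}H_s1_{B_r}ds$ gives $\|m(B_r)\|_{L^p(\mathbb P)}\le C_p\varepsilon^2r^d$ for $r\ge\varepsilon$. Hence $\|a(r)\|_{L^p(\mathbb P)}\le C_p\varepsilon$ for $r\ge\varepsilon$. Summing over dyadic radii shows that
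$$\Lambda=1+\sup_{r\ge\varepsilon}\frac{a(r)}{\varepsilon^{3/4}r^{1/4}}$$
has uniformly bounded moments. Put $w(r)=\Lambda\varepsilon^{3/4}r^{1/4}$. Steps 2–5 are deterministic on $\mathcal G$.

**Step 2: consequences of optimality.** The formula for $u$ gives
$$|\nabla u|\le2D,\qquad \Delta_\mu u\le C,\qquad D(x)^2\le u(x)-u(Tx). \tag{9}$$
Taking $\zeta=u$ in (8) yields $\|D\|_2^2\le2\|D\|_2\|\nabla\varphi\|_2+Cm(\mathcal S)$. Therefore
$$e(r)\le Cw(r)\quad\text{for }r\ge r_1. \tag{10}$$

Let $z\in\mathcal S$ be within $D(x)/4$ of the midpoint of $x$ and $Tx$. Monotonicity of $T$ gives
$$\langle Tz-z,z-x\rangle\ge\langle Tx-z,z-x\rangle\ge\tfrac3{16}D(x)^2,$$
so $D(z)\ge D(x)/4$. The midpoint is within $CD(x)^2\le D(x)/8$ of $\mathcal S$, since $r_0$ is small. Thus $\int_{B(x,D(x))}D^2d\mu\ge cD(x)^{d+2}$.

Enclose this ball in $B_R$ with $R=2\max(|x-x_0|,r)+D(x)$. For a sufficiently small constant $\kappa$, we obtain
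$$e(R)\le\kappa R\ \text{ for all }R\ge2r\quad\Longrightarrow\quad\text{(6) holds at radius }r. \tag{11}$$

**Step 3: an energy inequality.** Write $\bar u_r$ for the mean of $u$ on $B_r$, and set
$$\mathrm{osc}(r)^2=r^{-d-2}\int_{B_r}|u-\bar u_r|^2d\mu .$$
Assume (6) at some $r\le r_1$. Let $\chi$ be a standard cutoff equal to one on $B_{2r}$ and supported in $B_{3r}$. Put $\zeta=\chi(u-\bar u_{4r})$.

On $B_{4r}$ we have $|\nabla u|\le r$ and $|u-\bar u_{4r}|\le Cr^2$, so $\Delta_\mu\zeta\le C1_{B_{4r}}$. Poincaré's inequality gives $\|\nabla\zeta\|_2\le Cr^{d/2}e(4r)$. By (9),
$$\chi(Tx)D(x)^2\le\zeta(x)-\zeta(Tx)+\big(\chi(Tx)-\chi(x)\big)\big(u(x)-\bar u_{4r}\big).$$
By (6), $\chi(Tx)=1$ on $B_r$ and the last term vanishes outside $B_{4r}$. Integrating and using (8),
$$e(r)^2\le C\big[e(4r)a(4r)+a(4r)^2+e(4r)\,\mathrm{osc}(4r)\big]. \tag{12}$$

**Step 4: linearization.** For $r\le4r_1$, let $\mathcal T_r$ consist of the smooth $g$ supported in $B_r$ with $\int g\,d\mu=0$ and $|g|+r|\nabla g|\le r^{-d}$. The embedding $H^1\subset L^2$ on the unit ball is compact. Ehrling's lemma and rescaling therefore give, for every $\delta>0$,
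$$\mathrm{osc}(r)\le\delta e(r)+\frac{C_\delta}r\sup_{g\in\mathcal T_r}\Big|\int ug\,d\mu\Big|. \tag{13}$$

For $g\in\mathcal T_r$, let $\zeta$ be the mean-zero solution of $\Delta_\mu\zeta=g$. Then
$$|\nabla^j\zeta(x)|\le Cr(r+|x-x_0|)^{1-d-j},\qquad j=0,1,2. \tag{14}$$
Outside $B_{2r}$ this follows from the bounds on $G_0$ and $\int g\,d\mu=0$. Inside, it follows from $|\zeta|\le Cr^{2-d}$ and the interior Schauder estimate.

Integration by parts gives $\int ug\,d\mu=2\int\langle\nabla\zeta(x),Tx-x\rangle\,d\mu$. If (6) holds at radius $r$, the weight in (14) varies by a bounded factor between $x$ and $Tx$. Taylor's formula and $T_\#\mu=\nu$ then give
$$\Big|\int ug\,d\mu-2\int\zeta\,d(\nu-\mu)\Big|\le Cr\int\frac{D^2\,d\mu}{(r+|x-x_0|)^{d+1}}. \tag{15}$$
The equality case of (8) and Poincaré's inequality give
$$\Big|\int\zeta\,d(\nu-\mu)\Big|=\Big|\int g\varphi\,d\mu-\int g\,dm\Big|\le Cra(r)+a(r)^2 .$$
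Substituting into (13),
$$\mathrm{osc}(r)\le\delta e(r)+C_\delta\Big[a(r)+\frac{a(r)^2}r+\sum_{j\ge0}\frac{e(2^jr)^2}{2^jr}\Big]. \tag{16}$$

**Step 5: iteration.** For constants $K\ge1\ge\kappa$, set $r_*=(K\Lambda/\kappa)^{4/3}\varepsilon$. Then $Kw(r)\le\kappa r$ for $r\ge r_*$. We claim that $e(r)\le Kw(r)$ for all $r\ge r_*$.

For $r\ge r_1$ this follows from (10) when $K$ is large. Let $r_*\le r\le r_1$, and suppose the claim holds at all radii at least $2r$. By (11), (6) holds at $r$, and hence at $4r$. The sum in (16) at radius $4r$ is at most $CK^2w(r)^2/r\le C\kappa Kw(r)$. So (12) and (16) give
$$e(r)^2\le C\big[K+\delta K^2+C_\delta(K+\kappa K^2)\big]w(r)^2,$$
with $C$ independent of $\delta,K,\kappa$. Choose $\delta$ small, then $K$ large and $\kappa$ small. The right side is then at most $K^2w(r)^2$, which proves the claim by downward induction. Now (11) gives (6) for $r\ge r_*$.

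For (7), apply (15) to $g=r\rho^{-1}\operatorname{div}(\rho V)$, a bounded multiple of an element of $\mathcal T_r$. Use (5) with $\|\zeta\|_2\le Cr^{2-d/2}$ and $\|\zeta\|_\infty\le Cr^{2-d}$, together with the bound $\mathbb E[1_{\mathcal G}D(x)^2]\le C\varepsilon^2$ just proved. The left side of (7) is at most $C(\varepsilon^{d/2}r^{1-d/2}+\varepsilon^2/r)$, which suffices since $d\ge3$. ∎

## C Proof of Theorem 3.2

For a base point $x$, use $\Phi=\Phi_x$ as a chart within the injectivity radius. Define
$$\Pi_k=\sum_jE_j\delta_{\Phi^{-1}(Y_j)},\qquad u_k=\varepsilon_x^{-2}\big(u\circ\Phi-u(x)\big),\qquad T_k=\Phi^{-1}\circ T\circ\Phi .$$
Let $\Pi$ be a unit Poisson process on $\mathbb R^d$ whose atoms carry independent unit exponential masses. On each fixed ball, the density of $k\,\Phi^{-1}_\#\mu$ tends uniformly to one. So on each fixed ball, $\Pi_k$ converges to $\Pi$ in total variation of laws, uniformly in $x$.

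**Lemma C.1.** *Take any sequence of base points, deterministic or independent of the sample. Along a subsequence, there is a coupling in which, almost surely, the atoms and masses of $\Pi_k$ converge to those of $\Pi$, $u_k\to u$ locally uniformly, and $T_k\to T$ almost everywhere. The limit has the following properties.*

1. *$u(z)=\min_{y\in\Pi}(|z-y|^2-v(y))$ for some $v$, the minimizer is $T(z)$, and $T_\#\mathrm{Leb}=\Pi$.*
2. *$|Tz-z|\le\frac1{10}\max(|z|,R_*)$ for a finite random $R_*$, and $\mathbb E|Tz-z|^2\le C$, for almost every $z$.*
3. *For each $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, $\ R^{-d}\int V(z/R)\cdot\nabla u\,dz\to0$ in probability as $R\to\infty$.*

*Proof.* By (6), the local Lipschitz constants of $u_k$ are tight. Apply the theorems of Prokhorov and Skorokhod to $(x,\Pi_k,u_k,r_*/\varepsilon_x,\Gamma/k,1_{\mathcal G})$.

The rescaled costs $c_k(z,y)=\varepsilon_x^{-2}|\Phi z-\Phi y|^2$ tend locally uniformly to $|z-y|^2$. By (6), a bounded set is sent to boundedly many atoms, and the cell of each atom stays in a bounded set. The rescaled dual weight of an atom $y$ equals $\min_z(c_k(z,y)-u_k(z))$, with the minimum attained on its cell. Hence it converges.

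This gives the formula for $u$, and $T_k(z)\to T(z)$ whenever the limiting minimizer is unique. The mass identity follows from $k\mu(T^{-1}(Y_j))=kE_j/\Gamma$. Properties 2 and 3 follow from Lemma B.1 and Fatou's lemma, with $r$ a constant multiple of $R\varepsilon$ in (7). ∎

The next lemma is a variant of the uniqueness theorem of Huesmann & Sturm (2013), with property 3 in place of minimality of the cost.

**Lemma C.2.** *Suppose $(\Pi,T)$ and $(\Pi,T')$ satisfy properties 1–3, and the law of $(\Pi,T,T')$ is translation invariant. Then $T=T'$ almost everywhere, almost surely.*

*Proof.* Define the nonnegative stationary fields
$$s(z)=|z-T'z|^2-u(z)-v(T'z),\qquad s'(z)=|z-Tz|^2-u'(z)-v'(Tz).$$
With $U=u-u'$, we have
$$(v-v')(Tz)=s'(z)-U(z),\qquad (v-v')(T'z)=-s(z)-U(z).$$
Let $\chi\ge0$ equal one on $\{|z|\le2R\}$, vanish outside $\{|z|\le3R\}$, and be $C/R$-Lipschitz. Integrate $\chi\,(v-v')$ against $\Pi$, once through $T$ and once through $T'$. This gives
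$$\int\big[\chi(Tz)s'(z)+\chi(T'z)s(z)\big]dz=\int\big[\chi(Tz)-\chi(T'z)\big]\big(U(z)-b\big)\,dz \tag{17}$$
for every constant $b$.

By property 2, the gradients of $U(R\,\cdot)/R$ are bounded in probability in $L^2(\{|z|\le4\})$. By property 3, they tend to zero in probability against every test field. Rellich's theorem therefore gives
$$\inf_b R^{-d-2}\int_{|z|\le4R}|U-b|^2\,dz\to0\quad\text{in probability}.$$

For $R\ge\max(R_*,R_*')$, the right integrand in (17) vanishes outside $\{|z|\le4R\}$ and is at most $CR^{-1}|Tz-T'z|\,|U-b|$. By Cauchy–Schwarz, $R^{-d}\int_{|z|\le R}s\to0$ in probability. Stationarity gives $\mathbb E\min(s,1)=0$. So $T'z$ attains the minimum defining $u(z)$, and this minimizer is unique almost everywhere. ∎

*Proof of Theorem 3.2.* Take the base point $x\sim\mu$, independent of the sample. Fix $t\in\mathbb R^d$ and put $x'=\Phi_x(t)$. On compact sets where the frames are smooth, $x\mapsto x'$ tends to the identity in $C^1$. Hence the law of $x'$ tends to $\mu$ in total variation. Also $\Phi_{x'}^{-1}\circ\Phi_x$ tends locally uniformly to translation by $-t$. It follows that every limit in Lemma C.1 is translation invariant in law.

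Couple any two such limits so that they are conditionally independent given $\Pi$. This coupling is translation invariant, so Lemma C.2 shows that they agree. The limit is therefore a measurable function of $\Pi$, and it is the same for all subsequences, manifolds, densities and frames.

By stationarity, the minimizer at the origin is almost surely unique. Call it $F(\Pi)$, and let $\gamma_d$ be its law. Rotating the frames shows that $\gamma_d$ is rotation invariant. We have proved that $(\Pi_k,T_k(0))\to(\Pi,F(\Pi))$ in law.

To upgrade this to total variation, fix $\delta>0$. Continuous local functions are dense for convergence in probability. So there are $R$ and a continuous $\tilde F$, depending only on the configuration in $\{|z|<R\}$, with the following property. With probability at least $1-\delta$, $F(\Pi)$ lies in that ball and is the unique atom nearest to $\tilde F(\Pi)$.

Let $\hat F$ select the atom in the ball nearest to $\tilde F$. The joint convergence gives $\limsup_k\mathbb P(T_k(0)\ne\hat F(\Pi_k))\le\delta$. Conditionally on $x$, the law of $\hat F(\Pi_k)$ tends to that of $\hat F(\Pi)$ in total variation, uniformly in $x$. Therefore
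$$\limsup_k\int\big\|\mathrm{Law}(T_k(0)\mid x)-\gamma_d\big\|_{TV}\,d\mu(x)\le2\delta .$$
Let $\delta\to0$ and use (2). The bound $q\le1$ follows from (1), and the moment bounds from Proposition 3.1. ∎

## D Proof of Proposition 3.3

**Step 1: sets.** Fix $R'$ and write $B'=B(x_0,R'\varepsilon)$. We claim that there is $c>0$ such that, for all large $k$, all $x_0$ and all Borel $A\subset\mathcal S$,
$$\min\big(\mu(B'\cap A),\mu(B'\setminus A)\big)\ge\frac1{8k}\quad\Longrightarrow\quad\iint_{x\in B'}|1_A(x)-1_A(y)|\,d\pi_k\ge\frac ck. \tag{18}$$
Otherwise, by (2), there are centers and sets $A_k$, along a subsequence, that satisfy the hypothesis and for which
$$I_k=1_{\mathcal G}\,k\int_{B'}|1_{A_k}(x)-1_{A_k}(Tx)|\,d\mu\to0\quad\text{in }L^1(\mathbb P).$$

Apply Lemma C.1 at these centers to two independent samples, obtaining independent limits $(\Pi,T)$ and $(\Pi',T')$. The rescaled sets $B'$ converge to a Euclidean ball $B_\infty$. After passing to a subsequence, $I_k\to0$ almost surely for both samples. Almost surely, no difference of two atoms of $\Pi$ is parallel to a difference of two atoms of $\Pi'$. Fix an outcome with these properties.

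Only finitely many atoms receive mass from a neighborhood of $B_\infty$. Pass to a further subsequence along which $1_{A_k}$ is constant at each of the corresponding sample points. The rescaled $1_{A_k}$ then converge in $L^1(B_\infty)$ to an indicator $\psi$ that is constant on each cell of $T$ and on each cell of $T'$.

In $B_\infty$, the cell boundaries of $T$ lie in a finite union $\mathcal H$ of hyperplanes normal to differences of atoms of $\Pi$. Define $\mathcal H'$ in the same way. Off $\mathcal H\cap\mathcal H'$, the function $\psi$ is locally constant up to null sets. This intersection has codimension at least two, so its complement in the ball is connected. Thus $\psi$ is constant. But both of its level sets have volume at least $1/8$. This contradiction proves (18).

**Step 2: functions.** Let $B=B(x_0,(R+2)\varepsilon)$. By Proposition 3.1, we can choose $R'\ge R+2$ so that $\mu(B')\ge1/k$ and $P_k(x,B')\ge3/4$ for almost every $x\in B$. Put
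$$J=\iint_{x\in B'}(f(x)-f(y))^2\,d\pi_k,$$
$$a=\sup\{t:\mu(B'\cap\{f<t\})\le\tfrac1{8k}\},\qquad b=\inf\{t:\mu(B'\cap\{f>t\})\le\tfrac1{8k}\}.$$
Then $a\le b$, and (18) applies to $\{f>t\}$ for $a<t<b$. Integrating over $t$ and using Cauchy–Schwarz gives $(b-a)^2\le CkJ$.

The part of $B'$ where $f\notin[a,b]$ has mass at most $1/(4k)$. By (1), $P_k(x,\{a\le f\le b\})\ge1/2$ for almost every $x\in B$. Hence $\int_B\operatorname{dist}(f,[a,b])^2d\mu\le2J$.

These two bounds give $\int_B(f-a)^2d\mu\le CJ$, and so
$$k\iint_{B\times B}(f(x)-f(y))^2d\mu\,d\mu\le CJ.$$
Sum over $x_0$ in a maximal $\varepsilon$-separated set. The balls $B'$ have bounded overlap, and every pair with $|x-y|\le R\varepsilon$ lies in some $B\times B$. This proves (4). ∎

## E Proof of Theorem 3.4

**Compactness.** Normalize a smooth bump to obtain $\psi(x,y)\ge0$, supported in $\{|x-y|\le\varepsilon\}$, with $\int\psi(x,y)d\mu(y)=1$, $\psi\le Ck$ and $|\nabla_x\psi|\le Ck/\varepsilon$. Put $\tilde f=\int\psi(\cdot,y)f(y)d\mu(y)$. Both $\tilde f(x)-f(x)$ and $\nabla\tilde f(x)$ are integrals of $f(y)-f(x)$. Cauchy–Schwarz and (4) therefore give
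$$\|\tilde f-f\|_2^2\le C\varepsilon^2\mathcal Q_k(f),\qquad\|\nabla\tilde f\|_2^2\le C\mathcal Q_k(f). \tag{19}$$
Rellich's theorem gives the compactness assertion, with all limits in $H^1$.

**Upper bound.** For smooth $f$, Taylor's formula, (3) and Proposition 3.1 give $\mathcal Q_k(f)\to\mathcal Q(f)$. Density and a diagonal argument give a recovery sequence for every $f\in H^1$.

**Lower bound.** Let $f_k\to f$ in $L^2$ with bounded energies, so that $f\in H^1$. On $\mathcal S\times\{|z|\le R\}$ define
$$g_k(x,z)=\varepsilon^{-1}\big(f_k(\Phi_x(z))-f_k(x)\big).$$
By (4), $g_k$ is bounded in $L^2(\mu\otimes dz)$.

Where the frames are smooth, $\Phi_x(z)=x+\varepsilon V_z(x)+O(\varepsilon^2)$ locally in $C^1$, with $V_z=\rho^{-1/d}O_xz$. For a smooth test function $\xi$ supported there, a change of variables in $x$ gives
$$\iint g_k\,\xi\,d\mu\,dz\to-\iint f\operatorname{div}(\xi\rho V_z)\,d\mathrm{vol}\,dz .$$
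Thus $g_k\rightharpoonup V_z\cdot\nabla f$.

Let $q_k(x,\cdot)$ be the density of $P_k(x,\cdot)$ in the chart $\Phi_x$. It is bounded by (1), and it converges to $q$ in measure by Theorem 3.2. Hence $\sqrt{q_k}\,g_k\rightharpoonup\sqrt q\,V_z\cdot\nabla f$, and
$$\liminf_k\mathcal Q_k(f_k)\ge\liminf_k\frac12\iint q_kg_k^2\,d\mu\,dz\ge\frac12\iint_{|z|\le R}(V_z\cdot\nabla f)^2\,d\gamma_d(z)\,d\mu .$$
As $R\to\infty$, the right side tends to $\mathcal Q(f)$ by rotation invariance. This proves part 1.

**Resolvents.** Let $h_k\rightharpoonup h$ in $L^2$. The function $(I-\mathcal L_k)^{-1}h_k$ minimizes $\mathcal Q_k(f)+\|f\|_2^2-2\langle h_k,f\rangle$, and it has bounded norm and energy. By part 1, it converges strongly to the unique limiting minimizer $(I-\mathcal L)^{-1}h$.

Since $(I-\mathcal L)^{-1}$ is compact, the difference of the two resolvents applied to $h_k$ tends to zero. Every bounded sequence has a weakly convergent subsequence, so the difference tends to zero in norm. The remaining statements of part 2 are standard consequences of norm convergence of self-adjoint operators.

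**Paths.** Part 2 gives $P_k^{n}f\to e^{t\mathcal L}f$ for eigenfunctions $f$ of $\mathcal L$, whenever $n\varepsilon^2\to t$. By contractivity this holds for all $f\in L^2$. Finite-dimensional distributions therefore converge.

For tightness we use the forward–backward decomposition of Lyons & Zheng (1988). With $b(x)=\int(y-x)P_k(x,dy)$, put
$$\xi_j=Z_{j+1}-Z_j-b(Z_j),\qquad\hat\xi_j=Z_j-Z_{j+1}-b(Z_{j+1}).$$
The $\xi_j$ are martingale differences. By reversibility, the $\hat\xi_j$ are martingale differences in reversed time. Moreover,
$$2(Z_n-Z_0)=\sum_{j<n}\xi_j-\sum_{j<n}\hat\xi_j+b(Z_0)-b(Z_n).$$
Burkholder's inequality and Proposition 3.1 give $\mathbb E|Z_n-Z_0|^4\le C(n\varepsilon^2)^2$. By stationarity and Kolmogorov's criterion, the linearly interpolated paths are tight. The largest of $O(\varepsilon^{-2})$ steps tends to zero in probability, which proves part 3. ∎

## F Proof of Theorem 3.5

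Let $n\ge2$. Run the chain with matrix $A$ for $n$ steps from a uniform index, drawing two batches at each step. A return requires the starting index to lie in the last target batch, which has probability $k/N$. So $\operatorname{tr}A^n/k$ is the return probability, given the data, when the starting index is forced into that batch.

This experiment needs at most $2kn$ index draws. Propose them independently and uniformly, and resample invalid batches. With probability at least $1-C(kn)^2/N$, all first proposals are distinct. On this event, which is independent of the data, the points used are independent with law $\mu$. By (1), the return probability is then $\operatorname{tr}P_k^n/k$. Applying this to one run, and to two runs that are independent given the data, yields
$$\mathbb E\big(\operatorname{tr}A^n-\operatorname{tr}P_k^n\big)^2\le Ck^4n^2/N .$$

Fix $t>0$, take $n=\lfloor tk^{2/d}\rfloor$, and put $\phi(s)=s^2\big(\frac{1+s}2\big)^n$. This is a convex combination of $s^2,\dots,s^{n+2}$. The assumption on $N$ therefore gives $\operatorname{tr}\phi(A)-\operatorname{tr}\phi(P_k)\to0$ in probability.

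Next we bound the tail of the spectrum. Suppose $\mathcal Q_k(f)\le\omega\|f\|_2^2$ on a subspace of dimension $i+1$, with $\omega\le c\,\varepsilon^{-2}$ and $c$ small. By (19), $f\mapsto\tilde f$ is injective there and $\|\nabla\tilde f\|_2^2\le C\omega\|\tilde f\|_2^2$. The min–max principle and Weyl's law give $\omega\ge c\,i^{2/d}$. Hence
$$k^{2/d}(1-\theta_{k,i})\ge c\min(i,k)^{2/d}.$$

Since $\operatorname{tr}P_k^2\le k$, the eigenvalues other than $\theta_{k,0},\dots,\theta_{k,k}$ contribute at most $ke^{-cn}$ to $\operatorname{tr}\phi(P_k)$. Theorem 3.4 and dominated convergence give $\operatorname{tr}\phi(P_k)\to\sum_ie^{-t\omega_i/2}$.

Put $s_i=-2k^{2/d}\log\frac{1+\hat\theta_i}2$. We have shown that the Laplace transform of $\sum_i\hat\theta_i^2\delta_{s_i}$ converges in probability to that of $\sum_i\delta_{\omega_i}$. The continuity theorem, applied along almost surely convergent subsequences, gives vague convergence in probability. For bounded $s_i$, we have $\hat\theta_i^2\to1$ and $s_i-k^{2/d}(1-\hat\theta_i)\to0$. The theorem follows. ∎

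## G Proof of Theorem 4.1

Write $Z=\lambda X+(1-\lambda)Y$ and $\bar\psi=\lambda\psi(X)+(1-\lambda)\psi(Y)$. Put $g=h\circ f$ and $\mathcal E(f)=\int\ell(f,\eta)\,d\mu$. Both marginals of $\pi_k$ equal $\mu$, so
$$\mathcal E_k^{mix}(f)-\mathcal E(f)=\mathbb E\Big[g(Z)-\bar g-\bar\eta\cdot(f(Z)-\bar f)+\lambda(1-\lambda)(\eta(Y)-\eta(X))\cdot(f(Y)-f(X))\Big].$$
For $\psi\in C^3$,
$$\psi(Z)-\bar\psi=-\tfrac12\lambda(1-\lambda)\nabla^2\psi(X)[Y-X,Y-X]+O(|Y-X|^3).$$
Also $\mathbb E\lambda(1-\lambda)=\frac\alpha{2(2\alpha+1)}$. By (3) and Proposition 3.1, summing over label coordinates,
$$\mathcal E_k^{mix}(f)-\mathcal E(f)=\tau\int\Big[-\tfrac12\Sigma:\nabla^2g+\tfrac12\eta\,\Sigma:\nabla^2f+\nabla\eta^\top\Sigma\nabla f\Big]d\mu+o(k^{-2/d}).$$

The chain rule gives $\mathcal L\psi=\frac12\Sigma:\nabla^2\psi+\nabla\psi\cdot\mathcal L\iota$, with ambient derivatives on the right. Since $\mathcal L$ is self-adjoint and kills constants, the three integrals equal, respectively,
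$$\int\nabla g\cdot\mathcal L\iota\,d\mu,\qquad\int\big(f\,\mathcal L\eta-\eta\,\nabla f\cdot\mathcal L\iota\big)d\mu,\qquad-2\int f\,\mathcal L\eta\,d\mu .$$
Their sum is
$$\int\Big[(h'(f)-\eta)\,\nabla f\cdot\mathcal L\iota-f\,\mathcal L\eta\Big]d\mu .$$
This is the derivative at $\tau=0$ of the integral in the theorem, whose Taylor remainder is $O(\tau^2)$. All errors are uniform in $\alpha$ and depend on $f$ only through its $C^3$ norm. ∎
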